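\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short stability proof, with corrected constants, for\\
distributed event-triggered formation control and tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{\emph{Abstract -}}
This paper revisits the stability theorem of Viel, Bertrand, Piet-Lahanier
and Kieffer for event-triggered formations of perturbed Euler-Lagrange
agents. Two counterexamples show that its error bound is false with the
constants originally given. For the same control law and triggering
conditions, a short argument gives the input-to-state practical stability
estimate, and an error bound of the same form with corrected constants. As
in the original, both involve the largest parameter error along the
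trajectory, and the coefficient of that error is larger here. The agents
share their triggering parameters, and each estimated velocity is assumed
to be the derivative of the estimated position. Inter-event times are
positive whenever the constant threshold $\eta$ is positive. The proof uses
the sliding variable that each agent actually computes, so that neither the
Coriolis matrix nor the regressor has to be bounded.

\paragraph{\emph{Index Terms -}}
Adaptive control, event-triggered communication, formation tracking,
Lyapunov function with jumps, multi-agent system (MAS).

\section{Introduction}

In an event-triggered multi-agent system (MAS), agents replace the states
of their neighbours by estimates. A communication triggering condition
(CTC) decides when these estimates are refreshed. Viel \emph{et al.}
\cite{viel} designed such a scheme for uncertain Euler-Lagrange agents that
track a trajectory in formation. Their Theorem~1 asserts input-to-state
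practical stability (ISpS), an explicit asymptotic error bound, and
positive inter-event times.

This paper gives a short proof of a corrected form of that theorem. The
analysis in \cite{viel} follows an ideal sliding variable $s_i$, which no
agent knows. The estimation errors then get multiplied by the inertia,
Coriolis and regressor matrices, and each product requires its own bound.
Here one follows the variable $\bar s_i$ used by the controller, whose
energy balance contains none of these products. The jumps of $\bar s_i$ are
compensated by adding the size of the estimation errors to the square root
of the energy. The proof then consists in summing three inequalities.

The statement of \cite{viel} cannot be proved literally, because its
constants are incorrect. Its decay rate is recovered or improved here as
soon as one of the gains $k_p,k_0$ is at least $1$, and it can fail
otherwise. The coefficient of the parameter error has to be enlarged. The
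result below assumes triggering parameters common to all agents, and
estimated velocities that are the derivatives of the estimated positions,
as they are for the model-based estimator of \cite{viel}.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:hyp} and
\ref{sec:control} recall the model and the control scheme. The theorem is
stated and compared with the original in Section~\ref{sec:event}, and
Section~\ref{sec:examples} contains the counterexamples. After the
conclusion, the Appendix gives the proof, which does not use
Section~\ref{sec:examples}.

\section{Related work}\label{sec:related}

The control law, the estimator and the CTCs studied here are those of
\cite{viel}, which builds on the formation controller of Yang
\emph{et al.} \cite{yang}. The same authors treat formation stabilization
in \cite{viel17}, a reference known to only some agents in \cite{viel19},
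and packet losses in \cite{viel22}. The comparisons and counterexamples
below concern only the version of \cite{viel} dated 14 May 2018.

Several ingredients of the proof are classical. The energy balance of an
adaptively controlled Euler-Lagrange system is due to Slotine and Li
\cite{slotine}. Adding a quadratic position term to this energy, as is done
in \cite{viel} and below, goes back at least to \cite{spong}. Lyapunov
functions that contain the sampling error and do not increase at
transmissions are standard in networked control
\cite{carnevale,postoyan}, and were applied to networks of passive agents
by De Persis and Postoyan \cite{depersis}. What is added here is the
particular function \eqref{eq:F}, which makes this approach work with the
CTCs of \cite{viel} unchanged.

\section{Notations and hypotheses}\label{sec:hyp}

There are $N\ge2$ agents, linked by a connected undirected graph. The
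coordinates $q_i\in\mathbb R^n$ of Agent~$i$ obey
\begin{equation}\label{eq:EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G=\tau_i+d_i,
\qquad \|d_i(t)\|\le D_{\max},
\end{equation}
where $G$ is known, $\tau_i$ is the control and $d_i$ a perturbation. Norms
are Euclidean, while absolute values, maxima and inequalities of arrays are
taken entrywise. The hypotheses of \cite{viel} are as follows.
\begin{description}
\item[A1)] $M_i$ is symmetric positive definite and
$x^TM_ix\le k_M\|x\|^2$ for all $x$.
\item[A2)] $x^T(\dot M_i-2C_i)x\le0$ for all $x$. (In \cite{viel}, $C_i$ is
also bounded by $k_C\|\dot q_i\|$ with $k_C>0$. This bound is not needed
here.)
\item[A3)] $M_iu+C_iv=Y_i(q_i,\dot q_i,u,v)\theta_i$ for all $u,v$, with a
known regressor $Y_i$ and an unknown constant vector $\theta_i$.
\item[A4)] Bounds $\theta_{\min,i}<\theta_i<\theta_{\max,i}$ are available.
\item[A5)] Agent $i$ knows $q_i$ and $\dot q_i$ exactly.
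\item[A6)] Messages arrive instantly and are never lost.
\end{description}
Throughout, $M_i$ is $C^1$, and $C_i,Y_i$ are locally Lipschitz. The
reference trajectories $q_i^*$ are $C^1$ and piecewise $C^2$, with
$\ddot q_i^*$ right-continuous. A solution is considered on its interval of
existence, each compact part of which contains finitely many messages.

\section{Formation control and tracking problem}\label{sec:control}

\subsection{Formation parametrization}

Let $\eps_i=q_i-q_i^*$. The target value of $q_i-q_j$ is $q_i^*-q_j^*$.
The weights $k_{ij}=k_{ji}\ge0$ are not all zero, and vanish unless $i$ and
$j$ are neighbours. Put $\alpha_{\rm M}=\max_i\sum_jk_{ij}$ and, for a
tracking gain $k_0\ge0$,
\[
P=\frac12\sum_{i,j}k_{ij}\|\eps_i-\eps_j\|^2,\qquad
g_i=\sum_jk_{ij}(\eps_i-\eps_j)+k_0\eps_i .
\]
In stacked form $g=H\eps$, where $H=(L+k_0I_N)\otimes I_n$ and $L$ is the
weighted Laplacian. Thus
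\[
\Pi:=\eps^TH\eps=P+k_0\|\eps\|^2 .
\]
Let $\lambda$ be the smallest positive eigenvalue of $H$. If $k_0>0$, then
$\lambda=k_0$.

\subsection{Distributed control}

Let $\hat q_j$ be the estimate of $q_j$, and $e_j=\hat q_j-q_j$. Agent~$i$
cannot evaluate $g_i$ or $s_i=\dot\eps_i+k_pg_i$. Substituting $\hat q_j$
for the coordinates of its neighbours, it obtains instead
\begin{equation}\label{eq:bars}
\bar g_i=g_i-\sum_jk_{ij}e_j,\qquad
\bar s_i=\dot\eps_i+k_p\bar g_i=s_i-k_p\sum_jk_{ij}e_j .
\end{equation}
With $\bar p_i=k_p\bar g_i-\dot q_i^*$ and
$Y_i=Y_i(q_i,\dot q_i,\dot{\bar p}_i,\bar p_i)$, the control law is
\begin{equation}\label{eq:control}
\tau_i=-k_s\bar s_i-k_g\bar g_i+G-Y_i\bar\theta_i,\qquad
\dot{\bar\theta}_i=\Gamma_iY_i^T\bar s_i .
\end{equation}
Here $\Gamma_i$ is symmetric positive definite, $k_p,k_g>0$, and
$k_1:=k_s-1-k_p(k_M+1)\ge0$. Derivatives are taken between messages, so
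$q_i$, $\dot q_i$ and $\bar\theta_i$ never jump.

\subsection{Communication protocol and estimator dynamics}

Agent $i$ broadcasts $(q_i,\dot q_i,\bar\theta_i)$ at times $t_{i,k}$, the
first of which is $0$. Any estimator with the following two properties is
allowed.
\begin{description}
\item[E1)] Agent $i$ and its neighbours hold the same estimate
$(\hat q_i,\dot{\hat q}_i)$, and reset it to $(q_i,\dot q_i)$ at each
$t_{i,k}$.
\item[E2)] Between these resets, $\hat q_i$ is $C^1$ and $\dot{\hat q}_i$
is its derivative.
\end{description}
Both hold for the estimator of \cite[Section~5.1]{viel}, namely
\begin{equation}\label{eq:est}
\hat M_i\ddot{\hat q}_i+\hat C_i\dot{\hat q}_i
=-k_s\hat s_i-k_gk_0(\hat q_i-q_i^*)-\hat Y_i\hat\theta_i,\qquad
\dot{\hat\theta}_i=\Gamma_i\hat Y_i^T\hat s_i,
\end{equation}
where $\hat p_i=k_pk_0(\hat q_i-q_i^*)-\dot q_i^*$,
$\hat s_i=\dot{\hat q}_i+\hat p_i$ and
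$\hat Y_i=Y_i(\hat q_i,\dot{\hat q}_i,\dot{\hat p}_i,\hat p_i)$. The last
transmitted $\bar\theta_i$ reinitializes $\hat\theta_i$ and defines
$\hat M_i,\hat C_i$ through A3.

\section{Event-triggered communications}\label{sec:event}

Let $\Delta\theta_i=\bar\theta_i-\theta_i$ and
\[
\Delta_i=\Delta\theta_i^T\Gamma_i^{-1}\Delta\theta_i,\quad
\Delta_{\max}=\max_i\sup_t\Delta_i,\quad
y_i=\bigl\|\,|Y_i|\max\{|\bar\theta_i-\theta_{\min,i}|,
|\bar\theta_i-\theta_{\max,i}|\}\bigr\| .
\]
Stability is measured on the error vector $z$ of \cite{viel}, whose norm is
given by
\[
\|z\|^2=\sum_i\bigl(s_i^TM_is_i+\Delta_i\bigr)
+k_g\Bigl(k_0\|\eps\|^2+\frac12P\Bigr).
\]

\begin{thm}\label{thm}
Consider the MAS \eqref{eq:EL}, \eqref{eq:control} under A1--A6 and
E1--E2. Fix $\eta\ge0$, $\eta_2>0$ and $0<b<k_s/(k_sk_p+k_g)$, common to
all agents, and let $k_e=k_sk_p^2+k_gk_p+k_g/b$. Suppose that Agent~$i$
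transmits when
\begin{align}
k_s\|\bar s_i\|^2+k_pk_g\|\bar g_i\|^2+\eta\le{}&
\alpha_{\rm M}^2\bigl(k_e\|e_i\|^2+k_pk_M\|\dot e_i\|^2\bigr)
+k_gb\|\dot\eps_i\|^2\nonumber\\
&+\alpha_{\rm M}k_C^2k_p\|e_i\|^2
\sum_jk_{ji}\bigl(\|\dot{\hat q}_j\|+\eta_2\bigr)^2\nonumber\\
&+k_p\|e_i\|\Bigl[\alpha_{\rm M}^2(1+y_i^2)+\frac{y_i^2}{1+y_i^2}\Bigr]
\label{eq:ctc1}
\end{align}
or
\begin{equation}\label{eq:ctc2}
\|\dot q_i\|\ge\|\dot{\hat q}_i\|+\eta_2 .
\end{equation}
Define
\[
c=\min\Bigl\{\frac{k_1+k_p}{k_M},\,k_p\lambda\Bigr\},\qquad
m=(k_p+c)k_M\le k_s-1,\qquad
c_\Delta=\frac1{k_M}\Bigl(\frac{mk_s}{k_s-m}+\frac{k_gb}4\Bigr).
\]
Then every solution satisfies
\begin{equation}\label{eq:isps}
\|z(t)\|^2\le2e^{-ct}\|z(0)\|^2
+\frac Nc\bigl[D_{\max}^2+\eta+c_\Delta\Delta_{\max}\bigr].
\end{equation}
Hence the MAS is ISpS in the sense used in \cite{viel} (see
Appendix~\ref{app:isps}), and every solution defined for all $t\ge0$
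satisfies
\begin{equation}\label{eq:bound}
\limsup_{t\to\infty}\Bigl(\sum_ik_0\|\eps_i\|^2+\frac12P\Bigr)\le
\xi:=\frac N{k_gc}\bigl[D_{\max}^2+\eta+c_\Delta\Delta_{\max}\bigr].
\end{equation}
Moreover, $t_{i,k+1}>t_{i,k}$, unless $\eta=0$ and a reset at $t_{i,k}$
leaves some agent with $\bar s_j=\bar g_j=0$.
\end{thm}

Appendix~\ref{app:proof} establishes \eqref{eq:isps} and \eqref{eq:bound},
and Appendix~\ref{app:times} the last assertion. The exception in that
assertion is omitted in \cite{viel} but is unavoidable: if $\eta=0$ and
$\bar s_j=\bar g_j=0$, then \eqref{eq:ctc1} reads $0\le0$ immediately after
Agent~$j$ has transmitted.

In place of $\xi$, the bound claimed in \cite{viel} is
\begin{equation}\label{eq:old}
\xi_0=\frac N{k_gc_3}\bigl[D_{\max}^2+\eta+c_3\Delta_{\max}\bigr],\qquad
c_3=\frac{\min\bigl\{1,k_1,k_p,k_0,
2k_0\bigl(2k_0+\frac{\alpha_{\min}k_{\min}}{k_{\max}}\bigr)\bigr\}}
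{\max\{1,k_M\}},
\end{equation}
where $\alpha_{\min}=\min_i\sum_jk_{ij}$ and $k_{\min},k_{\max}$ are the
extreme nonzero weights.

If $\max\{k_p,k_0\}\ge1$, then $k_pk_0\ge\min\{k_p,k_0\}$, so $c\ge c_3$.
The rate and the coefficient of $D_{\max}^2+\eta$ are then at least as good
as in \eqref{eq:old}. Also, $c$ stays positive when $k_0=0$ or $k_1=0$,
where $c_3$ vanishes. When $k_p$ and $k_0$ are both small, \eqref{eq:old}
can fail (Section~\ref{ex:rate}). The reason is that the derivation of
$c_3$ replaces a product of gains by their minimum.

On the other hand $c_\Delta>c$, so the term in $\Delta_{\max}$ is larger
than in \eqref{eq:old}. To bound the regressor term, \cite{viel} applies an
inequality between unweighted sums over the agents with weights that depend
on the agent. Section~\ref{ex:param} shows that the resulting coefficient
is false for an estimator satisfying E1--E2, although \cite{viel} asserts
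it for every estimator satisfying E1. Whether that coefficient can be kept
for the particular estimator \eqref{eq:est} is not settled here.

Two limits of scope should be noted. First, $b$ is written $b_i$ in
\cite{viel}, but it defines a single constant $k_e$, and the proof there
also needs the $b_i$ to be equal. An agent-dependent $k_e$ is not treated
here. Second, E2 excludes the estimator that holds both position and
velocity constant, which \cite{viel} uses in some simulations.

\section{Counterexamples}\label{sec:examples}

Both examples use two unit masses on a line: $N=2$, $n=1$, $M_i=k_M=1$,
$C_i=G=0$, $Y_i(q_i,\dot q_i,u,v)=u$ and $\theta_i=1$, with
$\theta_{\min,i}=0$ and $\theta_{\max,i}=2$. Any $k_C>0$ is admissible, and
$b=1/2$.

\subsection{The rate $c_3$}\label{ex:rate}

Take $k_s=2$, $k_p=10^{-4}$, $k_g=2\cdot10^{-4}$ and $k_0=10^{-2}$, so that
$c_3=10^{-4}$. Let $\eta=0$, $q_i^*=0$, $\Gamma_i=1$,
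$\bar\theta_i(0)=q_i(0)=1$ and $\dot q_i(0)=0$, and use the estimator
\eqref{eq:est}. Without messages after $t=0$, both estimates equal one
function $\hat q$, which does not depend on $k_{12}$. Both $\hat q$ and
$\dot{\hat q}$ are bounded, because
\[
\frac d{dt}\bigl[\hat s^2+(\hat\theta-1)^2+k_gk_0\hat q^2\bigr]
=-2k_s\hat s^2-2k_gk_pk_0^2\hat q^2\le0 .
\]
Choose $d_i=-\tau_i$, so that $q_i\equiv1$. Then
\[
\bar g_i=k_0+k_{12}(1-\hat q),\quad \bar s_i=k_p\bar g_i,\quad
Y_i=k_p\dot{\bar g}_i,\quad
\Delta\theta_i=\tfrac12k_p^2(\bar g_i^2-k_0^2).
\]
Let $k_{12}\to0$. Uniformly in time, the right side of \eqref{eq:ctc1}
tends to $0$ and its left side to a positive constant, while
\eqref{eq:ctc2} never holds. So no further message is sent when $k_{12}$ is
small. Moreover $\Delta_{\max}\to0$ and
$D_{\max}=\sup|d_i|\to(k_sk_p+k_g)k_0=4\cdot10^{-6}$. Thus
$\xi_0\to0.0016$, whereas $\sum_ik_0\eps_i^2\equiv0.02$.

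\subsection{The coefficient of $\Delta_{\max}$}\label{ex:param}

Take $k_{12}=k_p=k_g=1$, $k_s=4$, $\eta=1/10$, $D_{\max}=0$ and
$0<k_0\le1$, so that $c=c_3=k_0$. Between messages, the closed loop is
equivalent to
\begin{equation}\label{eq:exloop}
\dot{\bar s}_i=-4\bar s_i-\bar g_i-Y_i\Delta\theta_i,\qquad
\dot{\bar\theta}_i=\Gamma_iY_i\bar s_i,\qquad
\ddot q_i^*=\dot{\bar g}_i-Y_i .
\end{equation}
We construct $1$-periodic errors solving the first two equations, and use
the third to define the references. Agent~2 will transmit at integer times,
exactly when $\bar s_1$ has a narrow peak, and each message will supply
energy to Agent~1.

Let $\eta_2$ be small. Choose a smooth $1$-periodic $\chi_0$ with
$\chi_0(0)=\dot\chi_0(0)=0$, $\ddot\chi_0(0)=1$ and
$\|\ddot\chi_0\|_{L^2(0,1)}\le\eta_2^2$, for instance by periodizing
$t^2/2$ times a narrow cutoff. Let $\chi=\ell\chi_0$ with
$0\le\ell\le20/\eta_2$, so that $|\chi|,|\dot\chi|\le20\eta_2$. With
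$\omega=2k_0+k_0^2$, set on $[0,1)$
\[
\eps_2=\frac1\omega+\chi,\qquad \eps_1=(1+k_0)\eps_2+\dot\chi,\qquad
e_1=0,\qquad e_2=\frac{\eta_2t^2}2 .
\]

For Agent 2, one finds $\bar g_2=-\dot\chi$ and $\bar s_2=0$. So
\eqref{eq:exloop} holds with $\Gamma_2=\Delta\theta_2=1$, $Y_2=\dot\chi$
and $\dot q_2^*=-2-\chi-\dot\chi$.

For Agent 1,
\[
\bar g_1=1-e_2+\omega\chi+(1+k_0)\dot\chi,\qquad
\bar s_1=\bar g_1+(1+k_0)\dot\chi+\ddot\chi .
\]
Both are within $O(\eta_2)$ of $1$ in $L^2(0,1)$, uniformly in $k_0$ and
$\ell$. Also $\bar s_1(0)=1+\ell$ and $\bar s_1(1^-)=1+\ell-\eta_2/2$.
Hence $f=-\dot{\bar s}_1-4\bar s_1-\bar g_1$ satisfies
\[
\int_0^1f=-5+O(\eta_2),\qquad
\int_0^1f\bar s_1=\frac{\eta_2\ell}2-5+O(\eta_2).
\]
Fix $\eta_2$ small enough and $\chi_0$, independently of $k_0$. By
continuity, some $\ell\in[0,20/\eta_2]$ makes the second integral vanish.
Since $f$ and $\bar s_1$ are bounded uniformly in $k_0$, there is a large
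$A$, independent of $k_0$, for which
$\phi(t)=(A^2+2\int_0^tf\bar s_1)^{1/2}$ is positive and periodic and
$\int_0^1f/\phi<0$. For every $B>0$, the choice
\[
\Delta\theta_1=B\phi,\qquad\Gamma_1=B^2,\qquad Y_1=f/(B\phi)
\]
solves the first two equations of \eqref{eq:exloop}. Select $B$ so that
$\int_0^1Y_1=-\eta_2/2=\int_0^1\dot{\bar g}_1$. Then $\dot q_1^*$ and
$\dot q_1$ are periodic, hence bounded.

The accelerations $\ddot q_1$ and $\ddot q_2+\eta_2$ are now fixed
functions of time. Let the estimators of Agents 1 and 2 integrate these
functions from the last transmitted state. They satisfy E1--E2 and produce
the errors $e_1,e_2$ above. Agent~1 never transmits after $t=0$, by
\eqref{eq:cs} below. For Agent~2, the right side of \eqref{eq:ctc1} is
$O(\eta_2)$ once $k_C$ is taken small, so it stays below $\eta$. Since
$\dot q_2=-2-\chi$, one has $|\dot q_2|-|\dot{\hat q}_2|=\eta_2t$ on
$[0,1)$, and \eqref{eq:ctc2} triggers exactly at integer times. The
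construction is therefore a closed-loop solution.

As $k_0\to0$, $\Delta_{\max}=\max\{1,\sup\phi^2\}$ stays bounded, so
$\xi_0=1/(5k_0)+O(1)$. However, $\sum_ik_0\eps_i^2\sim1/(2k_0)$ uniformly
in time. Thus \eqref{eq:old} fails. In fact, for these gains, the
coefficient of $\Delta_{\max}$ must grow at least like $1/k_0$, which is
its order in \eqref{eq:bound}.

\section{Conclusion}

With common triggering parameters and estimators satisfying E1--E2, the
scheme of \cite{viel} obeys a practical stability estimate and an error
bound of the announced form, once the constants are corrected. The proof of
these bounds uses only the first line of \eqref{eq:ctc1}. They therefore
remain valid if its Coriolis and regressor terms, the second CTC and
Assumption A4 are all removed. An a priori bound on $\Delta_{\max}$ is
given neither in \cite{viel} nor here.

\section{Appendix}

\subsection{Input-to-state practical stability}\label{app:isps}

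An ISpS estimate \cite{jiang} has the form
$\|z(t)\|\le\beta(\|z(0)\|,t)+\mu(D_{\max})+\gamma$, with $\beta$ of class
$\mathcal{KL}$, $\mu$ of class $\mathcal K$ and $\gamma\ge0$. In
\cite{viel} it is derived along solutions, with an offset $\gamma$ that
contains $\Delta_{\max}$, and the same meaning is used here. Taking square
roots in \eqref{eq:isps} gives such an estimate, with
\[
\beta(r,t)=\sqrt2\,re^{-ct/2},\qquad \mu(r)=r\sqrt{N/c},\qquad
\gamma=\sqrt{N(\eta+c_\Delta\Delta_{\max})/c}.
\]

\subsection{Proof of Theorem~\ref{thm}}\label{app:proof}

Put $a=k_g/k_p$ and $\kappa=k_e/k_p^2=k_s+a+a^2/(k_gb)$, and let
\[
w_i=\Bigl(\frac{\bar s_i^TM_i\bar s_i+\Delta_i}{k_M}\Bigr)^{1/2},\qquad
\rho_i=k_p\sum_jk_{ij}\|e_j\| .
\]
By A1, $w_i$ is a $1$-Lipschitz function of $\bar s_i$. By
\eqref{eq:bars}, $\|s_i-\bar s_i\|\le\rho_i$ and
$k_g\bar g_i=a(\bar s_i-\dot\eps_i)$. Between messages, $w_i$ and $\rho_i$
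are locally absolutely continuous, and derivatives are meant almost
everywhere.

\subsubsection{The Lyapunov function and its jumps}

The concave quadratic $\pi(\nu)=m+a\nu-\kappa\nu^2$ has $\pi(0)>0>\pi(1)$.
Let $\nu_0$ be its root in $(0,1)$. For $w,\rho\ge0$, define
\begin{equation}\label{eq:F}
F(w,\rho)=\begin{cases}
(w+\rho)^2&\text{if }\rho\le\nu_0(w+\rho),\\[1mm]
\dfrac{w^2}{1-\nu_0}+\dfrac{\rho^2}{\nu_0}&\text{otherwise.}
\end{cases}
\end{equation}
The second expression exceeds the first by
$(\rho-\nu_0(w+\rho))^2/(\nu_0(1-\nu_0))$, so $F$ is $C^1$. Let
$h=\max\{w+\rho,\rho/\nu_0\}$ and $\nu=\rho/h\in[0,\nu_0]$, with $\nu=0$ if
$h=0$. Then $w\le(1-\nu)h$, with equality if $\nu<\nu_0$. In both cases of
\eqref{eq:F},
\begin{equation}\label{eq:Fprop}
(w+\rho)^2\le F\le h^2,\qquad
0\le\partial_wF=\frac{2w}{1-\nu}\le2h=\partial_\rho F .
\end{equation}
With $F_i=F(w_i,\rho_i)$, consider
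\[
V=k_M\sum_iF_i+k_g\Pi .
\]
The Lipschitz property gives $s_i^TM_is_i+\Delta_i\le k_M(w_i+\rho_i)^2$,
so $\|z\|^2\le V$. Since $\rho_i(0)=0$, also $V(0)\le2\|z(0)\|^2$.

When Agent $j$ transmits, $\rho_i$ drops by $\delta=k_pk_{ij}\|e_j\|$, and
$\bar s_i$ moves by a vector of length $\delta$. So $w_i$ grows by at most
$\delta$. Since $0\le\partial_wF\le\partial_\rho F$, no $F_i$ increases.
Hence \emph{$V$ does not increase at a message}.

\subsubsection{Evolution of $V$ between messages}

\emph{The agents.} As $\bar s_i=\dot q_i+\bar p_i$, equations
\eqref{eq:EL}, \eqref{eq:control} and A3 give
\[
M_i\dot{\bar s}_i+C_i\bar s_i
=d_i-k_s\bar s_i-k_g\bar g_i-Y_i\Delta\theta_i .
\]
In the derivative of $k_Mw_i^2$, the term in $Y_i$ is cancelled by
$\dot\Delta_i=2\bar s_i^TY_i\Delta\theta_i$, and A2 leaves
$k_M\frac d{dt}w_i^2\le2\bar s_i^T(d_i-(k_s+a)\bar s_i+a\dot\eps_i)$. Let
$h_i,\nu_i$ be the values of $h,\nu$ at $(w_i,\rho_i)$, and
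$\sigma_i=\bar s_i/(1-\nu_i)$. Using \eqref{eq:Fprop},
$2\sigma_i^Td_i\le\|\sigma_i\|^2+D_{\max}^2$ and
$2h_i\dot\rho_i\le k_ph_i^2+\dot\rho_i^2/k_p$, one gets
\begin{equation}\label{eq:I1}
k_M(\dot F_i+cF_i)\le D_{\max}^2+\|\sigma_i\|^2
-2(k_s+a)\sigma_i^T\bar s_i+2a\sigma_i^T\dot\eps_i
+mh_i^2+\frac{k_M}{k_p}\dot\rho_i^2 .
\end{equation}

\emph{The potential.} Since $H^2-\lambda H$ is positive semidefinite,
$c\Pi\le k_p\lambda\Pi\le k_p\|g\|^2$. Therefore
\begin{equation}\label{eq:I2}
k_g(\dot\Pi+c\Pi)\le k_g\bigl(2g^T\dot\eps+k_p\|g\|^2\bigr)
=a\sum_i\bigl(\|s_i\|^2-\|\dot\eps_i\|^2\bigr).
\end{equation}

\emph{The CTC.} The symmetric nonnegative matrix $[k_{ij}]$ has row sums at
most $\alpha_{\rm M}$, hence norm at most $\alpha_{\rm M}$. Thus
$\sum_i\rho_i^2\le k_p^2\alpha_{\rm M}^2\sum_i\|e_i\|^2$. Likewise
$\sum_i\dot\rho_i^2\le k_p^2\alpha_{\rm M}^2\sum_i\|\dot e_i\|^2$, because
$|\dot\rho_i|\le k_p\sum_jk_{ij}\|\dot e_j\|$ by E2. Between messages,
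\eqref{eq:ctc1} is false for every agent. Dropping its last two lines and
summing over $i$ gives
\begin{equation}\label{eq:I3}
0\le\sum_i\Bigl[k_s\|\bar s_i\|^2+a\|\bar s_i-\dot\eps_i\|^2+\eta
-\kappa\rho_i^2-\frac{k_M}{k_p}\dot\rho_i^2-k_gb\|\dot\eps_i\|^2\Bigr].
\end{equation}

Add \eqref{eq:I1} for all $i$, \eqref{eq:I2} and \eqref{eq:I3}, and
substitute $\bar s_i=(1-\nu_i)\sigma_i$ and $\rho_i=\nu_ih_i$. The result
is $\dot V+cV\le N(D_{\max}^2+\eta)+\sum_iR_i$, where
\[
R_i=(m-\kappa\nu_i^2)h_i^2+\bigl[1-(k_s+a)(1-\nu_i^2)\bigr]\|\sigma_i\|^2
+a\|s_i\|^2+2a\nu_i\sigma_i^T\dot\eps_i-k_gb\|\dot\eps_i\|^2 .
\]
The last two terms add up to at most $a^2\nu_i^2\|\sigma_i\|^2/(k_gb)$.
Since $\|s_i\|\le(1-\nu_i)\|\sigma_i\|+\nu_ih_i$, convexity gives
$\|s_i\|^2\le(1-\nu_i)\|\sigma_i\|^2+\nu_ih_i^2$. With $m\le k_s-1$, it
follows that
\[
R_i\le\pi(\nu_i)h_i^2-(k_s-1+a\nu_i-\kappa\nu_i^2)\|\sigma_i\|^2
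\le\pi(\nu_i)\bigl(h_i^2-\|\sigma_i\|^2\bigr).
\]
If $\nu_i=\nu_0$, the right side is zero. Otherwise $\pi(\nu_i)>0$ and, by
A1,
\[
(1-\nu_i)^2\bigl(h_i^2-\|\sigma_i\|^2\bigr)=w_i^2-\|\bar s_i\|^2
\le\Delta_i/k_M .
\]
In both cases $R_i\le c_\Delta\Delta_i$, because
\[
k_Mc_\Delta(1-\nu)^2-\pi(\nu)=\frac{(m-k_s\nu)^2}{k_s-m}
+k_gb\Bigl(\frac{1-\nu}2-\frac{a\nu}{k_gb}\Bigr)^2\ge0 .
\]
Consequently,
\begin{equation}\label{eq:Vdot}
\dot V\le-cV+N(D_{\max}^2+\eta)+c_\Delta\sum_i\Delta_i .
\end{equation}
As $V$ does not increase at messages, integration gives
$V(t)\le e^{-ct}V(0)+k_g\xi$. Together with $\|z\|^2\le V$ and
$V(0)\le2\|z(0)\|^2$, this proves \eqref{eq:isps}, and \eqref{eq:bound}
follows. \hfill$\Box$

\subsection{Showing $t_{i,k+1}>t_{i,k}$}\label{app:times}

Let $Q_i=k_s\|\bar s_i\|^2+k_pk_g\|\bar g_i\|^2$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:cs}
k_gb\|\dot\eps_i\|^2=k_gb\|\bar s_i-k_p\bar g_i\|^2
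\le\frac{b(k_sk_p+k_g)}{k_s}\,Q_i,
\end{equation}
and the factor in front of $Q_i$ is less than $1$. So when
$e_i=\dot e_i=0$, condition \eqref{eq:ctc1} is false unless $\eta=Q_i=0$,
and \eqref{eq:ctc2} is false since $\eta_2>0$. Outside the stated
exception, an agent that has just transmitted is therefore not triggered
again at the same instant, even by the resets of its neighbours. After at
most $N$ messages all CTCs are false, and by right-continuity they remain
false for a positive time. \hfill$\Box$

\subsection{Complement on the existence of solutions}

Existence for all $t\ge0$, which is implicit in \cite{viel}, depends on the
estimator: for instance, $\hat M_i$ in \eqref{eq:est} could be singular.
Suppose that $\eta>0$ and $k_0>0$. Suppose also that, on bounded time
intervals, the estimator can be continued with bounded $\ddot{\hat q}_i$ as
long as $\hat q_i$, $\dot{\hat q}_i$ and the transmitted data are bounded.
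Then solutions exist for all time and messages do not accumulate.

Indeed, consider a solution on $[0,T)$ with $T<\infty$. Since
$\sum_i\Delta_i\le V$, \eqref{eq:Vdot} shows that $V$ is bounded. Hence
$q_i,\dot q_i,\bar\theta_i,\bar s_i,\bar g_i$ are bounded. So are
$e_i,\dot e_i$, because \eqref{eq:ctc1} is false between messages, and then
so are $Y_i$ and $\ddot e_i$. Thus $\|e_i\|+\|\dot e_i\|=O(t-t_{i,k})$,
uniformly in $k$. By \eqref{eq:cs}, a new message requires either
$\|\dot e_i\|\ge\eta_2$, or that the terms of \eqref{eq:ctc1} containing
$e_i$ or $\dot e_i$ add up to at least $\eta$. The inter-event times
therefore have a positive lower bound on $[0,T)$, and the solution extends
beyond $T$.

\begin{thebibliography}{99}

\bibitem{viel} C.~Viel, S.~Bertrand, H.~Piet-Lahanier, and M.~Kieffer.
Distributed event-triggered control for multi-agent formation stabilization
and trajectory tracking. arXiv:1709.06652, 2017. Version dated 14 May 2018.

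\bibitem{viel17} C.~Viel, S.~Bertrand, M.~Kieffer, and H.~Piet-Lahanier.
Distributed event-triggered control for multi-agent formation
stabilization. \emph{IFAC-PapersOnLine}, 50(1):8025--8030, 2017.

\bibitem{viel19} C.~Viel, S.~Bertrand, M.~Kieffer, and H.~Piet-Lahanier.
Distributed event-triggered control strategies for multi-agent formation
stabilization and tracking. \emph{Automatica}, 106:110--116, 2019.

\bibitem{viel22} C.~Viel, M.~Kieffer, H.~Piet-Lahanier, and S.~Bertrand.
Distributed event-triggered formation control for multi-agent systems in
presence of packet losses. \emph{Automatica}, 2022.

\bibitem{yang} Q.~Yang, M.~Cao, H.~Fang, J.~Chen, and J.~Huang. Distributed
formation stabilization for mobile agents using virtual tensegrity
structures. In \emph{Proc. Chinese Control Conference}, 2015.

\bibitem{slotine} J.-J.~E. Slotine and W.~Li. On the adaptive control of
robot manipulators. \emph{Int. J. Robotics Research}, 6(3):49--59, 1987.

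\bibitem{spong} M.~W. Spong, R.~Ortega, and R.~Kelly. Comments on
``Adaptive manipulator control: a case study''. \emph{IEEE Trans. Automatic
Control}, 35(6):761--762, 1990.

\bibitem{carnevale} D.~Carnevale, A.~R. Teel, and D.~Ne\v{s}i\'c. A
Lyapunov proof of an improved maximum allowable transfer interval for
networked control systems. \emph{IEEE Trans. Automatic Control},
52(5):892--897, 2007.

\bibitem{postoyan} R.~Postoyan, A.~Anta, D.~Ne\v{s}i\'c, and P.~Tabuada. A
unifying Lyapunov-based framework for the event-triggered control of
nonlinear systems. arXiv:1108.5504, 2011.

\bibitem{depersis} C.~De Persis and R.~Postoyan. A Lyapunov redesign of
coordination algorithms for cyber-physical systems. arXiv:1404.0576, 2014.

\bibitem{jiang} Z.-P. Jiang, I.~M.~Y. Mareels, and Y.~Wang. A Lyapunov
formulation of the nonlinear small-gain theorem for interconnected ISS
systems. \emph{Automatica}, 32(8):1211--1215, 1996.

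\end{thebibliography}

\end{document}
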